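# Bandits on a Growing Search Space: The Minimax Cost of New Configurations

Claude

*Autonomous unpublished manuscript*

## Abstract

A system tuned on live requests rarely keeps the same search space, because providers release models and parameters gain new values. We ask what this growth costs when each request is judged against the top-$\rho$ quantile of the space available at that time. We determine the minimax regret, up to universal constants, for every release schedule. Divide the horizon into generations, each ending when the space has grown by a constant factor. If the generations have lengths $T_1,\dots,T_S$, the minimax regret is of order $\min(T,\Lambda)$, where $\Lambda$ solves
$$\Lambda=\sum_s \frac{T_s}{\sqrt{\rho\max(T_s,\Lambda)}}.$$
Polynomial growth therefore costs only a constant factor, and no growth, however fast, raises the regret above order $T^{2/3}\rho^{-1/3}$. The upper bound is attained by IMIN, an anytime greedy policy whose admission clock restarts only partially. We also give a policy that is never told about releases. For every set of release dates, it matches up to a constant the worst-case regret of a learner that knows those dates in advance.

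## 1 Introduction

Online hyperparameter optimization (OHPO), as formalized by Abraham, Nguyen and Devatine [1], tunes a system by serving configurations and observing noisy rewards. Their policy IMOSS holds about $t^\beta$ configurations at round $t$ and has sublinear regret against the top-$\rho$ quantile of a fixed search space. They point out that the space grows during a long deployment, and suggest restarting the admission schedule at each change. They do not analyze this rule, and to our knowledge the cost of such growth has not been studied.

Two features separate this problem from a general non-stationary bandit. First, releases differ in size, and a small one should need little exploration. Second, a release takes nothing away. It can hurt a well-tuned learner only by offering something better, and bounded rewards leave limited room for improvement. An analysis that pays for a fresh search at every release uses neither fact, and gives no sublinear bound when releases arrive at a steady rate.

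We show that these two facts determine the minimax regret. The paper makes three contributions.

- We formalize OHPO on a growing space and prove upper and lower bounds that match, without logarithmic factors, for every release schedule (Theorems 1 and 2).
- We show that regret of order $T^{2/3}$ is attainable with no restart, no limit on the changes, and any proposal oracle that satisfies the coverage condition of [1] in the current space (Theorem 3).
- We show that, in the worst case over the content of the releases, knowing their dates is worth at most a constant factor (Theorem 4).

## 2 Related Work

The problem connects infinitely many-armed bandits with bandits whose benchmark moves.

**Fixed reservoirs.** Bandits whose arms are drawn from a reservoir go back to Berry et al. [2], and growing arm sets to Wang et al. [3]. Chaudhuri and Kalyanakrishnan [4] introduced quantile regret and obtained $O(1/\rho+\sqrt{(T/\rho)\log(\rho T)})$ for known $\rho$. Later work studies many optimal arms and the price of not knowing their proportion [5, 6]. Kalvit and Zeevi [7] let the proportion of optimal arms vary in time. In all of these works the target mean is constant.

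**Arriving arms.** Ghalme et al. [8] and Zheng et al. [9] compete with the best arm released so far. The latter obtain $O(\sqrt{KT\log K})$ for $K$ arrivals, under conditions on the gaps, and prove a lower bound using successive near-tied challengers. Bounds in terms of $K$ are vacuous here, since one release may contain a continuum of configurations.

**Non-stationary rewards.** Besbes et al. [10] obtain the exponent $2/3$ by assuming a bound on the total variation of the means. Our lower bound follows their blockwise construction. We assume no variation bound on the baseline or on the target. Adaptation to unknown changes, up to logarithmic factors, is known for finite bandits [11, 12] and for infinitely many changing arms drawn from a fixed regular reservoir [13]. We borrow random probing at several scales from [11, 12], backtracking from noisy search [14], and the balancing of regret bounds from model selection [15].

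**Greedy policies.** Bayati et al. [16] and Jedor et al. [17] showed that greedy allocation works when there are many arms, by considering the event that an arm's empirical mean never falls below a threshold. We build on this idea. Our running-minimum index is also close in spirit to the prevailing charge in Weber's proof of the Gittins theorem [18].

## 3 Online Hyperparameter Optimization on a Growing Space

Let $\mathcal X_1\subseteq\mathcal X_2\subseteq\cdots$ be the search spaces. Each configuration $x$ has a fixed, unknown reward distribution on $[0,1]$ with mean $\mu_x$. At round $t$ the learner serves $x_t\in\mathcal X_t$ and observes an independent reward $r_t$. The baseline sampling distribution evolves as
$$P_t=(1-\gamma_t)P_{t-1}+\gamma_tQ_t,\qquad \gamma_1=1,$$
where $Q_t$ is a distribution on the released set $\mathcal X_t\setminus\mathcal X_{t-1}$. We call $\gamma_t\in[0,1]$ the *novelty* of round $t$. A round without a release has $\gamma_t=0$. For uniform baselines on spaces of volume $V_t$, we have $\gamma_t=1-V_{t-1}/V_t$.

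The releases are fixed before play. Except in Section 5, the learner sees $\gamma_t$ at round $t$ and can draw from $Q_t$ and $P_t$. Draws are free and reveal no rewards.

The target and the cumulative $\rho$-regret are
$$q_t=\max\{y: P_t(\mu_x\ge y)\ge\rho\},\qquad \mathcal R_T=\sum_{t=1}^T(q_t-\mu_{x_t})_+ .$$
On a fixed space this is the regret of [1]. The target may rise and fall arbitrarily often, and rounds above it earn no credit.

The first *generation* starts at $t_1=1$. Generation $s+1$ starts at the first round $t>t_s$ with $\sum_{u=t_s+1}^{t}\gamma_u\ge 1/2$. Let $T_1,\dots,T_S$ be the lengths of the generations within the first $T$ rounds, and set
$$G(\lambda)=\sum_{s=1}^S\frac{T_s}{\sqrt{\rho\max(T_s,\lambda)}}. \tag{1}$$
This function is positive, continuous and nonincreasing, so it has a unique fixed point $\Lambda_T=G(\Lambda_T)$. If $\Lambda_T<T$, then $\Lambda_T\ge G(T)=\sqrt{T/\rho}$. Hence
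$$\Lambda_T<T\quad\Longrightarrow\quad \Lambda_T>1/\rho. \tag{2}$$

## 4 The IMIN Policy

As in the IMABO framework of [1], we separate allocation within an active set from the admission of new arms. A configuration admitted twice counts as two arms with separate statistics.

### 4.1 Allocation

Let $\hat\mu_i(n)$ be the average of the first $n$ rewards of arm $i$, with $\hat\mu_i(0)=1$. After $n_i$ pulls, the *index* of the arm is
$$\min_{0\le n\le n_i}\hat\mu_i(n). \tag{3}$$
IMIN serves an arm of largest index. The index has no exploration bonus, so exploration is controlled by admissions.

### 4.2 Admission

Let $a_t\ge1$ be the position of round $t$ in its generation. IMIN admits arms at rate
$$f_t=\frac1{\sqrt{\rho\,(a_t+F_{t-1})}},\qquad F_t=\sum_{u\le t}f_u. \tag{4}$$
Without the term $F_{t-1}$, this would be a square-root schedule restarted at every generation. With it, the clock restarts at roughly the size of the active set, so restarts become weaker as exploration accumulates. Within a generation, each newly released region receives a batch of arms in proportion to its novelty.

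> **Algorithm 1: IMIN($\rho$)**
>
> Admit one arbitrary arm from $\mathcal X_1$. For $t=1,2,\dots$:
> 1. Compute $f_t$ from (4).
> 2. If $a_t=1$, set $k_t=f_t$. Otherwise set $k_t=k_{t-1}+f_t$ and admit $\mathrm{Poisson}(\gamma_tk_{t-1})$ independent draws from $Q_t$.
> 3. Admit $\mathrm{Poisson}(f_t)$ independent draws from $P_t$.
> 4. Serve an arm of largest index (3).

### 4.3 Theoretical Analysis

**Theorem 1.** *For every $\rho\in(0,1)$, every release schedule and every $T$, IMIN satisfies*
$$\mathbb E[\mathcal R_T]\le 19\min(T,\Lambda_T).$$

The lower bound holds for each given sequence of spaces. Only the rewards are chosen adversarially.

**Theorem 2.** *Let $\rho\le1/6$, and fix $T$ and any release schedule with atomless distributions $Q_t$. For every policy, even one that knows $T$ and the whole schedule, there are Bernoulli rewards for which*
$$\mathbb E[\mathcal R_T]\ge \frac{\min(T,\Lambda_T)}{1728}.$$

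**Corollary 1.** *With $S$ generations,*
$$\Lambda_T\le\min\left\{\sqrt{ST/\rho},\ T^{2/3}\rho^{-1/3}\right\},$$
*with equality when the generations have equal lengths. For uniform baselines, $S\le1+2\log(V_T/V_1)$. For atomless uniform baselines, fixed $\rho\le1/6$ and fixed $a$, the minimax regret is as follows.*

| Volume $V_t$ | Minimax regret |
|---|---|
| $t^a$, $a\ge0$ | $\Theta(T^{1/2})$ |
| $\exp(t^a)$, $0<a\le1/3$ | $\Theta(T^{(1+a)/2})$ |
| $\exp(t^a)$, $1/3\le a\le1$ | $\Theta(T^{2/3})$ |

On uneven schedules the fixed point can be polynomially smaller than both $\sum_s\sqrt{T_s/\rho}$ and $T^{2/3}\rho^{-1/3}$. With one long generation and $T^{0.9}$ generations of length one, these two quantities have orders $T^{0.9}$ and $T^{2/3}$, whereas $\Lambda_T=\Theta(T^{0.6})$.

A full restart at every release can be much worse. Suppose that batches of equal volume arrive every $n\ge2$ rounds, and that half of each batch has reward $1$ and half has reward $0$. The restart rule of [1], with the random oracle, serves at least one fresh draw per period. For $\rho\le1/2$ its expected regret is therefore at least $\frac12\lfloor T/n\rfloor$. IMIN has regret $O(\sqrt{T/\rho})$ on this schedule.

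All proofs are in Appendices A and B.

## 5 Practical Usage

We extend IMIN to two situations that arise in deployment.

### 5.1 Learned oracles

Algorithm 1 may admit additional arms from any oracle. The proof of Theorem 1 is unchanged, except that the bound increases by the expected number of additional arms. An oracle can also replace the baseline entirely.

**Theorem 3.** *Suppose that each proposal made at round $t$ has mean at least $q_t$ with conditional probability at least $p>0$, given the observed history. Start with one arm, admit $\mathrm{Poisson}(f_t)$ proposals at round $t$ for deterministic rates $0<f_t\le1/p$, and serve an arm of largest index (3). Then*
$$\mathbb E[\mathcal R_T]\le1+\sum_{t\le T}f_t+2\Big(\sum_{t\le T}\frac1{pf_t}\Big)^{1/2}.$$

The rate $f_t=(pt)^{-1/3}$ gives regret at most $1+\frac72T^{2/3}p^{-1/3}$. The rate $f_t=t^{-1/3}$ gives $O(T^{2/3}/\sqrt p)$ without knowledge of $p$, $\rho$, $T$ or the releases.

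### 5.2 Unannounced releases

Suppose now that the learner can only draw from the current baseline and serve configurations it has drawn. Call a *phase* the interval from one release to the next, and let $\bar\Lambda_T$ be the fixed point of (1) computed with the phase lengths.

**Theorem 4.** *There are a universal constant $C$ and an anytime policy, with $\rho$ as its only input, such that $\mathbb E[\mathcal R_T]\le C\min(T,\bar\Lambda_T)$ for every release schedule and every $T$.*

If every release has novelty at least $1/2$, phases and generations coincide. By Theorem 2, when $\rho\le1/6$ this bound is therefore the best possible for each set of release dates.

The policy shares the rounds between two subroutines, which keep separate arms and pause when not in use. Each pays a *charge* for every round it plays. The next round goes to the one with the smaller total charge.

**Steady** is the policy of Theorem 3 with baseline draws. On its $u$-th round, both its admission rate and its charge equal $(\rho u)^{-1/3}$.

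**Climb** reduces exploration during long phases. It maintains a path of *nodes* $(j,b,x)$, each consisting of a scale $j$, a bar $b\in[0,1]$ and an incumbent configuration $x$. The root is $(0,0,x_0)$, where $x_0$ is any draw. Climb repeatedly runs Algorithm 2 at the last node of the path. A success appends a child, and a failure discards the node. A round at scale $j$ is charged $2^{-j}$.

Put $\kappa=\lceil1/\rho\rceil$ and $B=2\cdot10^5$. We have not optimized the constants.

> **Algorithm 2: Epoch($j,b,x$)**
>
> Set $\varepsilon=2^{-j}$, $k=\kappa2^j$, $b^-=b-(B+4)\varepsilon$, and $b_h=b+9\cdot2^h\varepsilon$ for $h\ge1$. Form a *pool* of new arms from $4000k$ baseline draws and $k$ copies of $x$. Start with an empty *stack* and *load* $0$. At each round:
> 1. Let $d$ be the height of the stack, and add $2^d\varepsilon$ to the load. If $j\ge1$, then with probability $2^d\varepsilon$ push a new baseline draw, called a *challenger*.
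> 2. If the stack now has height $h\ge1$, serve its top arm, and pop that arm if its index falls below $b_h$. Otherwise the round is *free*: serve a pool arm of largest index.
> 3. **Fail** if the load exceeds $100k$ or all pool indices are below $b^-$.
> 4. Otherwise, **succeed** if $k/\varepsilon$ free rounds have been played. The child is $(j+1,b',x')$. Here $b'$ is the largest pool index at the start of the last free round, and $x'$ is the configuration served at a uniformly chosen free round.

The pool refines the bar, while the stack tests whether the bar is out of date. Each surviving challenger doubles the testing rate, which makes the costs of successive improvements a geometric series. It also doubles the margin that the next challenger must clear, which keeps the stack short when nothing has changed.

## 6 Conclusion

The minimax cost of a growing search space depends, up to constants, only on the lengths of its generations. It saturates at order $T^{2/3}\rho^{-1/3}$ because old configurations remain available and rewards are bounded. A greedy index with a partially restarted clock attains the optimum on every schedule.

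The results are theoretical, and we have run no experiments. The sharp bounds use knowledge of $\rho$. When releases are both small and unannounced, Theorems 2 and 4 need not match, and we leave that case open. Withdrawn configurations also call for a different analysis, since the quality of the active set could then decrease.

# Appendix

## A Theoretical Analysis

We first attach to the active set an unobserved level that never decreases. Lemma 2 bounds the regret against this level, and Lemma 3 shows that the level rises whenever it is below the target. Theorems 1 and 3 follow. We then prove the lower bound and the corollary.

Give each arm $i$, on admission, an independent infinite sequence of rewards $Y_{i,1},Y_{i,2},\dots$, revealed one pull at a time. Its *floor* is
$$m_i=\inf_{n\ge0}\hat\mu_i(n).$$
The *level* $\ell_t$ is the largest floor among the arms admitted by round $t$, and $\ell_0$ is the floor of the initial arm. An arm's index is always at least its floor, so the largest index at round $t$ is at least $\ell_t$.

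**Lemma 1 (Survival).** *An arm of mean $\mu$ satisfies $\mathbb P(m\ge y)\ge(\mu-y)_+$ for every $y\ge0$. Consequently, a random arm whose mean is at least $q$ with probability at least $p$ satisfies $\mathbb P(m\ge y)\ge p(q-y)_+$.*

*Proof.* Let $0\le y<\mu$. The averages $1-\hat\mu(n)$, $n\ge1$, form a nonnegative reverse martingale with mean $1-\mu$. Doob's maximal inequality gives
$$\mathbb P(m<y)\le\frac{1-\mu}{1-y}\le1-(\mu-y).\qquad\square$$

**Lemma 2 (Allocation).** *Consider a run of bounded length in which the served arms are chosen from observed information. Let $(y_t)$ be nondecreasing, with $y_t$ at most the index of the arm served at round $t$, evaluated before the pull. The $y_t$ may depend on unobserved rewards. Then*
$$\mathbb E\sum_t(y_t-\mu_{x_t})_+\le\mathbb E[\text{number of arms served}].$$

*Proof.* For a served arm $i$, let $W_i(n)=\sum_{h\le n}(Y_{i,h}-\mu_i)$. Let $N_i$ be the smaller of its total number of pulls and the first $n$ with $W_i(n)<0$. At any pull after the $N_i$-th, its index is below $\mu_i$, so that pull contributes zero.

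Let $z$ be the contribution of pull $N_i$. Each earlier pull contributes at most $z$. We have $(N_i-1)z\le W_i(N_i-1)$: this follows from the index condition if $z>0$, and from the definition of $N_i$ if $z=0$. Also, $z\le1-\mu_i$ and $W_i(N_i-1)\le W_i(N_i)+\mu_i$. The total contribution of arm $i$ is therefore at most
$$N_iz\le W_i(N_i)+1.$$
Finally, $\sum_iW_i(N_i)=\sum_t\xi_t(r_t-\mu_{x_t})$, where $\xi_t$ indicates that the walk $W_i$ of the served arm has not yet been negative. Since $\xi_t$ is determined before $r_t$ is observed, this sum has mean zero. $\square$

Write $\delta_t=(q_t-\ell_t)_+$, and let $K_T$ be the number of arms admitted by round $T$. Lemma 2 with $y_t=\ell_t$ gives
$$\mathbb E[\mathcal R_T]\le\mathbb E[K_T]+\sum_{t\le T}\mathbb E[\delta_t]. \tag{5}$$

Let $\mathcal G_t$ be generated by the history through round $t$ and the full reward sequences of the arms admitted so far. Proposals use only observed information, so conditioning on unobserved rewards does not change their law.

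**Lemma 3 (Rise of the level).** *Suppose that the admissions at round $t$ include $\mathrm{Poisson}(f_t)$ proposals as in Theorem 3, with $pf_t\le1$. Then*
$$\mathbb E[\ell_t-\ell_{t-1}\mid\mathcal G_{t-1}]\ge\tfrac14pf_t(q_t-\ell_{t-1})_+^2.$$
*In particular, for deterministic rates, $\sum_tpf_t\,\mathbb E[\delta_t^2]\le4$.*

*Proof.* Let $y\in(\ell_{t-1},q_t)$. By Lemma 1, each proposal has floor at least $y$ with conditional probability at least $p(q_t-y)$. Averaging over the Poisson number of proposals,
$$\mathbb P(\ell_t\ge y\mid\mathcal G_{t-1})\ge1-e^{-pf_t(q_t-y)}\ge\tfrac12pf_t(q_t-y).$$
Integrating over $y$ proves the first claim. The second follows because $\delta_t\le(q_t-\ell_{t-1})_+$ and the increments of $\ell_t$ sum to at most $1$. $\square$

### A.1 Proof of Theorem 3

We have $\mathbb E[K_T]=1+\sum_tf_t$. By the Cauchy–Schwarz inequality and Lemma 3,
$$\sum_t\mathbb E[\delta_t]\le\Big(\sum_tpf_t\mathbb E[\delta_t^2]\Big)^{1/2}\Big(\sum_t\frac1{pf_t}\Big)^{1/2}\le2\Big(\sum_t\frac1{pf_t}\Big)^{1/2}.$$
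Substituting into (5) proves the theorem. $\square$

### A.2 Proof of Theorem 1

Write $\Lambda=\Lambda_T$. Since $\mathcal R_T\le T$, we may assume $\Lambda<T$, and then $\Lambda>1/\rho$ by (2). We bound the terms of (5) by multiples of $F_T$, and then bound $F_T$.

**Expansion cost.** The novelties of a generation, excluding its first round, sum to less than $1/2$. The final values of $k_t$ in the generations sum to $F_T$. Step 2 of Algorithm 1 therefore admits at most $F_T/2$ arms in expectation, and
$$\mathbb E[K_T]\le1+\tfrac32F_T.$$

**Discovery cost when $a_t\ge F_{t-1}$.** The arms drawn during the current generation form a Poisson process whose intensity measure is at least $k_tP_t$. This holds at the first round of the generation, and it is preserved because
$$k_{t-1}P_{t-1}+\gamma_tk_{t-1}Q_t+f_tP_t\ge k_tP_t.$$
By Lemma 1, $\mathbb P(\ell_t<y)\le e^{-\rho k_t(q_t-y)}$ for $0\le y\le q_t$. Integration gives $\mathbb E[\delta_t]\le1/(\rho k_t)$. The rates decrease within a generation, so $k_t\ge a_tf_t$. Hence
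$$\mathbb E[\delta_t]\le\frac1{\rho a_tf_t}=f_t\,\frac{a_t+F_{t-1}}{a_t}\le2f_t.$$

**Discovery cost when $a_t<F_{t-1}$.** Here $1/f_t=\rho f_t(a_t+F_{t-1})\le2F_T\rho f_t$. By the arithmetic–geometric mean inequality,
$$\delta_t\le2f_t+\frac{\delta_t^2}{8f_t}\le2f_t+\frac{F_T}4\rho f_t\delta_t^2.$$
Lemma 3 applies with $p=\rho$, since $\rho f_t\le\sqrt\rho$. Summing over both kinds of rounds gives $\sum_t\mathbb E[\delta_t]\le3F_T$.

**Total admission rate.** The rounds with $F_{t-1}<\Lambda$ contribute at most $\Lambda+\rho^{-1/2}\le2\Lambda$ to $F_T$. The remaining rounds of generation $s$ contribute at most
$$\sum_{a=1}^{T_s}\frac1{\sqrt{\rho(a+\Lambda)}}\le\frac{2T_s}{\sqrt{\rho\max(T_s,\Lambda)}}.$$
Thus $F_T\le2\Lambda+2G(\Lambda)=4\Lambda$. By (5),
$$\mathbb E[\mathcal R_T]\le1+\tfrac92F_T\le19\Lambda.\qquad\square$$

### A.3 Proof of Theorem 2

Let $\lambda=\min(T,\Lambda_T)$, so that $G(\lambda)\ge\lambda$.

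**Step 1: grouping into blocks.** Group consecutive generations, closing a block as soon as its length reaches $\lambda$. Append any remainder to the last block. This gives blocks of lengths $L_j\ge\lambda$.

In each block, the generations other than the one that closed it have total length below $2\lambda$. Block $j$ thus contributes at most $2\sqrt{\lambda/\rho}+\sqrt{L_j/\rho}\le3\sqrt{L_j/\rho}$ to $G(\lambda)$. It follows that $\sum_j\sqrt{L_j/\rho}\ge\lambda/3$.

**Step 2: selecting stages.** Let block $0$ be empty. The blocks with $L_j<L_{j-1}/4$ contribute at most half of $\sum_j\sqrt{L_j}$. Among the other blocks, keep either the even or the odd indices, whichever contribute more. The resulting set $\mathcal J$ satisfies
$$A:=\sum_{j\in\mathcal J}\sqrt{L_j/\rho}\ge\lambda/12.$$
For $j\in\mathcal J$, *stage* $j$ is the union of blocks $j-1$ and $j$. The stages are disjoint, and stage $j$ has at most $5L_j$ rounds. Define
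$$\Delta_j=\frac{\lambda}{12A}\cdot\frac1{36\sqrt{\rho L_j}}.$$
Then $\rho L_j\Delta_j^2\le1/1296$ and $\sum_{\mathcal J}L_j\Delta_j=\lambda/432$. Since $L_j\ge\lambda$, we also have $\sum_{\mathcal J}\Delta_j\le1/432$.

**Step 3: choosing the rewards.** Let $H=\lfloor1/(3\rho)\rfloor$, so that $H\ge2$ and $H\ge1/(6\rho)$. Split each released set into $H$ parts of equal $Q_t$-mass, labeled $1,\dots,H$. For each stage, draw an independent uniform label $i_j$, and set
$$u_j=\tfrac12+\sum_{j'\in\mathcal J,\ j'<j}\Delta_{j'}.$$
A configuration released during stage $j$ has mean $u_j+\Delta_j$ if its label is $i_j$, and mean $u_j$ otherwise. Configurations released outside the stages have mean $0$.

By the first round of block $j$, the novelties of stage $j$ sum to at least $1/2$. Throughout that block, the releases of the stage therefore have $P_t$-mass at least $1-e^{-1/2}>1/3$. Those labeled $i_j$ have mass at least $1/(3H)\ge\rho$, so $q_t\ge u_j+\Delta_j$. Every other available configuration has mean at most $u_j$ and costs at least $\Delta_j$.

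**Step 4: change of measure.** Fix $j\in\mathcal J$ and condition on the labels of the other stages. Let $\mathbb P_i$ be the law of the history through block $j$ when $i_j=i$. Let $\mathbb P_0$ be its law when all releases of the stage have mean $u_j$.

These releases are served at most $5L_j$ times by the end of the block. The Bernoulli divergence satisfies $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$, so $\mathrm{kl}(u_j,u_j+\Delta_j)\le5\Delta_j^2$. By the chain rule,
$$\frac1H\sum_{i=1}^H\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{25L_j\Delta_j^2}H\le\frac{150}{1296}<\frac18.$$
Pinsker's and Jensen's inequalities bound the average total variation distance by $1/4$.

Let $\phi_i$ be the fraction of block $j$ spent on releases of the stage with label $i$. Since $\sum_i\phi_i\le1$,
$$\frac1H\sum_i\mathbb E_i[\phi_i]\le\frac1H+\frac14\le\frac34.$$
The expected regret in block $j$ is thus at least $L_j\Delta_j/4$. Summing over $\mathcal J$ gives $\lambda/1728$ on average over the labels, and hence for some choice of labels. $\square$

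### A.4 Proof of Corollary 1

We have $G(\lambda)\le\min\{\sqrt{ST/\rho},\,T/\sqrt{\rho\lambda}\}$, with equality for equal lengths. This proves the first claim. For uniform baselines and $t\ge2$, we have $\gamma_t\le\log(V_t/V_{t-1})$, which bounds $S$.

Suppose that every window $(t,2t]$ has total novelty at most $c$. Each such window meets at most $2c+2$ generations. Splitting the generations along dyadic windows and applying the Cauchy–Schwarz inequality in each gives $\sum_s\sqrt{T_s}=O(\sqrt{(1+c)T})$. This covers $V_t=t^a$, as well as the periodic batches of Section 4.3. The inequality preceding (2) gives the matching lower bound.

If $V_t=\exp(t^a)$ with $0<a\le1$, then $\gamma_t=\Theta(t^{a-1})$. Thus $S=O(T^a)$ and every generation has length $O(T^{1-a})$. These two facts give
$$G(\lambda)=\Theta\Big(T\big/\sqrt{\rho\max(T^{1-a},\lambda)}\Big),$$
and the last two rows follow. $\square$

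## B Analysis of Unannounced Releases

We prove Theorem 4 in three stages. We bound the regret of Climb by its charge, then bound its charge during one phase, and finally combine it with Steady. Throughout, $C$ is a universal constant whose value may change.

If a round starts at height $d\ge1$, the top challenger has index at least $b_d$. Hence $b_d\le1$ and
$$2^d\varepsilon\le1/9. \tag{6}$$
The push probability is therefore well defined, and the load of an epoch never exceeds $100k+1\le101k$. The charge of an epoch is at most its load, and it is at least $k$ if the epoch succeeds. An epoch at the root never fails.

### B.1 The regret of Climb

**Lemma 4.** *Let $Z^{\mathrm C}$ be the charge of Climb by round $T$. Its expected regret by that round is at most $C(\kappa+\mathbb E[Z^{\mathrm C}])$.*

*Proof.* **Step 1: one epoch.** We show that, given the past at its start, an epoch has expected regret at most $Ck$. A root epoch lasts $k$ rounds, so let $j\ge1$. With $d_t$ the height at the start of round $t$,
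$$(q_t-\mu_{x_t})_+\le(q_t-b_{d_t+1})_++(b_{d_t+1}-b^-)+(b^--\mu_{x_t})_+.$$

For the first term, consider a round starting at height $d$. By Lemma 1, it pushes a challenger of floor at least $b_{d+1}$ with probability at least $2^d\varepsilon\rho(q_t-b_{d+1})_+$. Such a challenger is never popped, so this happens at most once for each $d$. Therefore
$$\mathbb E\sum_t(q_t-b_{d_t+1})_+\le\sum_{d\ge0}\frac1{\rho\,2^d\varepsilon}\le2k.$$

The second term is at most $(B+22)2^{d_t}\varepsilon$, so its sum is at most $B+22$ times the load.

For the third term, every served arm has index at least $b^-$. The expected number of challengers equals the expected load. Lemma 2 thus bounds the expected sum by $4001k+101k$.

**Step 2: all epochs.** A failed or unfinished epoch is the last epoch at its node. Unless that node is the root, it was created by a successful epoch with half the value of $k$, and distinct nodes have distinct creators. The sum of $k$ over all epochs begun is thus at most $\kappa$ plus three times its sum over the successful epochs. This is at most $\kappa+3Z^{\mathrm C}$. $\square$

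### B.2 The charge of Climb during a phase

The next lemma bounds the time spent on a challenger whose floor does not exceed the bar.

**Lemma 5.** *Let $b\ge0$ and $g>0$. For a fixed or randomly drawn arm, let $\tau=\inf\{n\ge1:\hat\mu(n)<b+g\}$. Then*
$$\mathbb E\big[(\tau-1)\mathbf 1\{m\le b\}\big]\le\frac2g+\frac{2\,\mathbb P(m>b)}{g^2}.$$

*Proof.* It suffices to treat a fixed arm of mean $\mu$. If $b+g>1$, then $\tau=1$, so assume $b+g\le1$.

If $\mu\le b+g/2$, the walk $\sum_{h\le n}(Y_h-b-g)$ has drift at most $-g/2$ and is at least $-1$ through time $\tau$. Optional stopping gives $\mathbb E[\tau]\le2/g$.

Otherwise let $\theta=\mu-b>g/2$ and $\sigma=\inf\{n\ge1:\hat\mu(n)\le b\}$, so that $\sigma\ge\tau$. Since $\hat\mu(n)\to\mu>b$, the events $\{\sigma<\infty\}$ and $\{m\le b\}$ agree almost surely. By Hoeffding's lemma,
$$\exp\Big(2\theta^2n-4\theta\sum_{h\le n}(Y_h-b)\Big)$$
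is a supermartingale, so $\mathbb E[e^{2\theta^2\sigma};\sigma<\infty]\le1$. Using $e^z\ge1+z$, we obtain
$$\mathbb E[\sigma;\sigma<\infty]\le\frac{\mathbb P(\sigma=\infty)}{2\theta^2}\le\frac{2\,\mathbb P(m>b)}{g^2}.\qquad\square$$

Fix a baseline $P$, and let $\pi(b)$ be the probability that a draw from $P$ has floor greater than $b$. Call a node $(j,b,x)$ with $j\ge1$ *valid* if
$$\pi(b)\le\frac1{100\,\kappa2^j}\qquad\text{and}\qquad\mu_x\ge b-B2^{-j}.$$

**Lemma 6.** *Suppose that the baseline equals $P$ from the start of an epoch onward.*

*(i) At any node, the epoch creates an invalid child with probability at most $1/10$.*

*(ii) At a valid node, the epoch fails with probability at most $1/10$.*

*Proof.* (i) The pool changes only on free rounds. We can therefore define $(b',x')$ by running the pool alone for $k/\varepsilon$ rounds. This agrees with the output whenever the epoch succeeds.

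The bar $b'$ is at least every floor in the pool. By exchangeability, one further baseline draw has a floor above those of all $4000k$ draws with probability at most $1/(4000k+1)$. Hence $\mathbb E[\pi(b')]\le1/(4000k)$.

The largest pool index never increases, so Lemma 2 applies with $y_t=b'$. It gives $\mathbb E[(b'-\mu_{x'})_+]\le4001\varepsilon$. By Markov's inequality, each of the events $\pi(b')>1/(200k)$ and $b'-\mu_{x'}>B\varepsilon/2$ has probability at most $1/20$.

(ii) **Failure through the pool.** This requires all $k$ copies of $x$ to have floors below $b^-\le\mu_x-4\varepsilon$. By Lemma 1, its probability is at most $e^{-4\varepsilon k}\le e^{-4}<0.02$.

**Failure through the load.** Count the rounds of the epoch up to and including the first one that pushes a challenger with floor greater than $b$. If there is no such round, count them all. Let $R_d$ be the number of counted rounds that start at height $d$. Whether a round is counted depends only on the past and on the reward sequences of earlier arms. Thus
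$$v_d:=2^d\varepsilon\,\mathbb E[R_d]$$
is the expected number of counted pushes to height $d+1$. It is finite because the load is bounded.

A round starting at height $0$ either pushes or is free. Hence $v_0\le\varepsilon v_0+k$, and $\varepsilon\le1/2$ gives $v_0\le2k$.

A counted round starting at height $d\ge1$ either pushes, or serves again a challenger at height $d$ whose floor is at most $b$. Apply Lemma 5 with $g=9\cdot2^d\varepsilon$. Validity gives $\pi(b)\le\varepsilon\le g$, so
$$\mathbb E[R_d]\le v_d+\frac4g\,v_{d-1}.$$
If $v_d>0$, then (6) holds, and multiplying by $2^d\varepsilon$ gives $v_d\le v_d/9+4v_{d-1}/9$. In all cases $v_d\le v_{d-1}/2$, and therefore $\sum_dv_d\le4k$.

A challenger with floor greater than $b$ is thus pushed with probability at most $4k\pi(b)\le0.04$. If none is pushed, every round is counted. The counted load has mean at most $4k$, so it exceeds $100k$ with probability at most $0.04$. The three probabilities sum to at most $1/10$. $\square$

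**Lemma 7.** *Given any history at the start of a phase of length $n$, the expected charge of Climb during that phase is at most $C\sqrt{n/\rho}$.*

*Proof.* It suffices to bound the charge of the next $n$ rounds of Climb in a run where the baseline stays equal to $P$ forever.

**Step 1: valid nodes are rarely discarded.** Let $z_h$ be the supremum, over valid nodes at which a new epoch begins, of the probability that the node is discarded within $h$ epochs. Either the first epoch fails, or it creates a child, the child is discarded, and the node is discarded afterward. Every epoch uses new arms, so Lemma 6 gives
$$z_h\le\tfrac1{10}+\big(\tfrac1{10}+z_{h-1}\big)z_{h-1},\qquad z_0=0.$$
By induction, $z_h\le1/7$. A new epoch at any node therefore creates a child that is eventually discarded with conditional probability at most $1/10+1/7<1/4$.

**Step 2: each scale is visited few times.** Among the first $h$ epochs begun in this run, let $E_j$ count those at scale $j$. Let $D_j$ count those at scale $j$ that create a child which is eventually discarded. By Step 1, $\mathbb E[D_j]\le\mathbb E[E_j]/4$.

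Apart from the first epoch, each epoch at scale $j$ follows a success at scale $j-1$ or a failure at scale $j+1$. There are at most $D_{j-1}+1$ such successes, since at most one node per scale is never discarded. There are at most $D_j+1$ such failures, since the initial path has at most one node per scale. Hence, with $E_{-1}=0$,
$$\mathbb E[E_j]\le3+\tfrac14\big(\mathbb E[E_{j-1}]+\mathbb E[E_j]\big).$$
Induction on $j$ gives $\mathbb E[E_j]\le6$, uniformly in $h$.

**Step 3: summing over scales.** Including an epoch already in progress, the expected number of epochs at scale $j$ is at most $7$. Each is charged at most $101\kappa2^j$. Also, $n$ rounds at scale $j$ are charged $n2^{-j}$. The expected charge is therefore at most
$$\sum_{j\ge0}\min\{n2^{-j},\,707\kappa2^j\}\le C\sqrt{n/\rho}.\qquad\square$$

### B.3 Proof of Theorem 4

Write $\bar\Lambda=\bar\Lambda_T$. We may assume $\bar\Lambda<T$, so that $\bar\Lambda>1/\rho$ as in (2). Let $Z^{\mathrm S}$ be the charge of Steady by round $T$. Number its rounds by $u$, and put
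$$f_u=(\rho u)^{-1/3},\qquad w_u=uf_u=\frac1{\rho f_u^2}.$$

**Regret in terms of charge.** With $\ell_u$ and $\delta_u$ referring to the arms and rounds of Steady,
$$\delta_u\le f_u+\frac{\delta_u^2}{4f_u}=f_u+\tfrac14w_u\rho f_u\delta_u^2.$$
Whether Steady plays a round is determined by the past, and $w_u\le Z^{\mathrm S}$ on every round it plays. Lemma 3 therefore gives
$$\mathbb E\sum_u\tfrac14w_u\rho f_u\delta_u^2\le\mathbb E\sum_uw_u(\ell_u-\ell_{u-1})\le\mathbb E[Z^{\mathrm S}].$$
Steady admits $1+\mathbb E[Z^{\mathrm S}]$ arms in expectation. By Lemma 2, its expected regret is at most $1+3\,\mathbb E[Z^{\mathrm S}]$.

No round is charged more than $\rho^{-1/3}$, so the two total charges never differ by more than $\rho^{-1/3}$. Together with Lemma 4, this yields
$$\mathbb E[\mathcal R_T]\le C\big(1/\rho+\mathbb E[Z^{\mathrm S}]\big). \tag{7}$$

**Long phases.** In a phase of length $T_s\ge\bar\Lambda$, the charge of Steady increases by at most the increase for Climb plus $2\rho^{-1/3}$. By Lemma 7, its expected increase is at most $C\sqrt{T_s/\rho}$.

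**Short phases.** The rounds of Steady with $w_u<\bar\Lambda$ are charged at most $\frac32\bar\Lambda$ in total, because $\sum_{u'\le u}f_{u'}\le\frac32w_u$. Each of its other rounds is charged $f_u=1/\sqrt{\rho w_u}\le1/\sqrt{\rho\bar\Lambda}$. In a phase of length $T_s<\bar\Lambda$, these other rounds are charged at most $T_s/\sqrt{\rho\bar\Lambda}$.

Summing over the phases,
$$\mathbb E[Z^{\mathrm S}]\le\tfrac32\bar\Lambda+C\sum_s\frac{T_s}{\sqrt{\rho\max(T_s,\bar\Lambda)}}=\big(\tfrac32+C\big)\bar\Lambda.$$
Substituting into (7) and using $1/\rho<\bar\Lambda$ proves the theorem. $\square$
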